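# Inference in High-Dimensional Hadamard-Sketched Least Squares and PCA via Normality of Resolvent Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sketching compresses a fixed $n\times p$ dataset to $m$ rows, often with $m$ a small multiple of $p$. Existing confidence intervals for the subsampled randomized Hadamard transform (SRHT) assume that $p$ is fixed. We construct intervals in the proportional regime for the SRHT with one Hadamard transform, random signs and a random permutation of the rows. Throughout, $m/n$ stays below one and $\log n=m^{o(1)}$.

For least squares, the intervals are asymptotically valid whenever $p/m$ stays below one, uniformly over full-rank designs and responses. No leverage, condition-number or distributional assumption is needed. For PCA, we obtain bias-corrected intervals for a leading eigenvalue that is separated and supercritical, allowing the smaller eigenvalues to have total mass of order $m$ relative to it. The intervals are asymptotically exact when an explicit fourth-order sum vanishes, and conservative otherwise.

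These results follow from a central limit theorem for the forms $u^\top E(I-AE)^{-1}u'$, where $E=S^\top S-I$ and $A$ is a fixed traceless symmetric matrix of bounded norm. It holds as long as $(1-m/n)\|A\|_F^2/m$ stays below one. The proof reveals the sampled rows one at a time and shows that a quasirandomness property persists.

**Keywords:** Sketching, Hadamard transform, high-dimensional inference, random matrices, martingales.

**Mathematics Subject Classification (2020):** 62E20, 62F25, 60B20, 68W20

## 1 Introduction

A sketched computation replaces a data matrix $X\in\mathbb R^{n\times p}$ and a response $y$ by $\widetilde X=SX$ and $\tilde y=Sy$, where $S$ is a random $m\times n$ matrix. The user then needs to know how far the answer is from the full-data answer. We study this question with the data held fixed, so that all probabilities refer to $S$.

Wang, Zhang and Dobriban (2024) showed that, for fixed $p$, inference in least squares and PCA reduces to the normality of quadratic forms $u^\top S^\top Su'$. They proved this normality for several sketches, including the SRHT under a delocalization assumption. Their reduction linearizes the estimator in $S^\top S-I$.

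When $m$ is a constant multiple of $p$, the sketch distorts the column space of $X$ by a constant amount, and every order of the expansion contributes. Gaussian and Haar sketches can still be analyzed by rotational invariance, but they are expensive to apply. For the SRHT, free probability describes averaged quantities up to errors $o(1)$. A confidence interval requires control of one prescribed direction up to errors $o(m^{-1/2})$.

We obtain this control for

$$S=\sqrt{n/m}\;RH\Pi D. \tag{1}$$

Here $D$ is a diagonal matrix of independent uniform signs, $\Pi$ is a uniform permutation matrix, $H$ is the normalized Walsh–Hadamard matrix, and $R$ selects $m$ rows uniformly without replacement. These are independent. The data are padded with zeros so that $n$ is a power of two. Computing $SX$ costs $O(np\log n)$ operations. The permutation is also used by Dobriban and Liu (2019) and Lacotte et al. (2020).

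### 1.1 A concrete result: sketched least squares at constant oversampling

Let $\beta$ and $\hat\beta$ be the least squares solutions for $(X,y)$ and $(\widetilde X,\tilde y)$, with residuals $\varepsilon$ and $\tilde\varepsilon$.

**Theorem 1.1 (Informal).** *Let $m\to\infty$ with $\log n=m^{o(1)}$, and with $p/m$ and $m/n$ bounded away from one. For every full-rank $X$, every $y$ and every $c\neq0$, the interval*

$$c^\top\hat\beta\ \pm\ z_{1-\alpha/2}\,\|\tilde\varepsilon\|\sqrt{\frac{n-m}{(m-p)(n-p)}\;c^\top(\widetilde X^\top\widetilde X)^{-1}c} \tag{2}$$

*covers $c^\top\beta$ with probability at least $1-\alpha-o(1)$. The coverage tends to $1-\alpha$ if $\|\varepsilon\|_\infty/\|\varepsilon\|\to0$.*

Three features deserve comment.

- **Arbitrary data.** The design may have rows of leverage one, and the residual may be concentrated on a few observations. Such concentration can only lower the asymptotic variance.
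- **The dimension correction matters.** The fixed-$p$ formula is shorter than (2) by the factor $\sqrt{(1-p/m)(1-p/n)}$. For $m=2p\ll n$ and delocalized residuals, its nominal 95% coverage becomes about 83%.
- **The permutation is needed.** Let $X$ consist of the first $p$ coordinate vectors, with $p$ a power of two. Without $\Pi$, the matrix $HDX$ has only $p$ distinct rows. By the coupon collector effect, $SX$ is then typically rank deficient when $m=O(p)$; see Tropp (2011).

**Proof sketch of Theorem 1.1.** Set $E=S^\top S-I$. After partialling out $p-1$ columns, the error $c^\top(\hat\beta-\beta)$ is an explicit function of forms $u^\top E(I-AE)^{-1}u'$, where $A$ is deterministic and has trace zero.

We reveal the sampled rows one at a time, replacing $E$ by its conditional expectation. Let $\xi$ be the matrix $A(I-EA)^{-1}$ written in the randomized Hadamard basis, scaled to have entries of order one. Drawing row $r$ changes $\xi_{st}$ by about $m^{-1/2}$ times the centered product $\xi_{sr}\xi_{rt}$. Over $m$ steps, each entry moves by as much as its own size, so a bound on the largest entry does not propagate by itself.

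We therefore also follow the first three Hermite polynomials of $\xi$, applied entrywise, and show that their operator norms stay small. The first two make the moments of each row follow deterministic equations, which control the entries and give the variance. The third removes a bias that could otherwise be as large as the standard error. A martingale central limit theorem finishes the proof.

### 1.2 Main results and contributions

Theorem 2.3 is a central limit theorem for sampling without replacement from a deterministic quasirandom kernel. Theorem 3.3 verifies its conditions for (1) and gives the limit law of the forms above. From it we derive:

- intervals for separated supercritical PCA eigenvalues, with bias and variance computed from the sketched spectrum (Theorem 3.1);
- intervals for sketch-and-solve and partial sketching at any fixed ratio $m/p>1$ (Theorem 3.2);
- intervals at any prescribed step of an iterative least squares solver that draws fresh sketches (Corollary 4.1).

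To our knowledge, these are the first distributional limits for Hadamard-sketched estimators on fixed data with $p$ proportional to $m$.

### 1.3 Related Work

The closest work is Wang, Zhang and Dobriban (2024). We follow their strategy of reducing both problems to one family of forms, and we reuse their fourth-order Walsh calculation. Ahfock et al. (2021) give exact inference for Gaussian sketches and fixed-dimensional limits for Hadamard sketches. Zhang, Lee and Dobriban (2023) allow growing $p$ for i.i.d. and Haar sketches. Lei and Ding (2021) study related finite-population regressions with a sublinear number of covariates.

In the proportional regime, Dobriban and Liu (2019) and Lacotte et al. (2020) obtain first-order limits for the SRHT through asymptotic freeness; see also Anderson and Farrell (2014). Yang et al. (2021) locate sketched PCA outliers under a random data model. More recently, Niu et al. (2026) study the bias and variance of subsampled and SRHT least squares, and Yang (2026) proves embedding bounds for repeated Hadamard transforms. Epperly and Webber (2026) show that Haar sketches minimize the worst-case expected residual of sketch-and-solve.

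For random data, the eigenvalue transition and its Gaussian fluctuations go back to Baik et al. (2005) and Paul (2007). Our bias correction is a finite-population analogue of that of Bai and Ding (2012).

Several proof ideas have precedents. Choosing $A$ to be traceless is the centering used in the coherent potential approximation (Soven, 1967) and in free subordination (Biane, 1998). Following a resolvent along a martingale resembles the method of von Soosten and Warzel (2019). We measure quasirandomness by four-cycles, as do Chung et al. (1989), and track averages as in Wormald (1995).

### 1.4 Organization of the paper

Section 2 states the abstract theorem. Section 3 gives the results for the SRHT, and Section 4 treats iterative sketching. The remaining proofs are in the Appendix.

### 1.5 Notation and Definitions

All objects may depend on $n$, except a constant $\tau\in(0,1)$ and integers declared fixed. We write $\gamma=m/n$, use $\odot$ for the entrywise product, and abbreviate "with probability tending to one" as w.h.p. For a bounded sequence of covariances $V_n$, the notation $Y_n\simeq\mathcal N(0,V_n)$ means that $Y_n\Rightarrow\mathcal N(0,V)$ along every subsequence on which $V_n\to V$. Our results hold for every admissible sequence of data, and hence uniformly over such data.

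For $U\subset[n]$, let $\langle f\rangle=|U|^{-1}\sum_{r\in U}f(r)$. A kernel $K$ on $U\times U$ acts on $L^2(U)$ by $(Kf)(s)=\langle K(s,\cdot)f\rangle$. Products of kernels are operator products, and $\|K\|_2$ and $\|K\|_4$ are Schatten norms. Thus

$$\|K\|_{\rm op}\le\|K\|_4\le\|K\|_2\le\max_{s,t}|K(s,t)|,\qquad \|KK'\|_2\le\|K\|_4\|K'\|_4 .$$

For symmetric $K$, the number $\|K\|_4^4$ is the average of $K(s_1,s_2)K(s_2,s_3)K(s_3,s_4)K(s_4,s_1)$ over $U^4$.

## 2 Unifying Approach via Normality of Resolvent Forms

### 2.1 Unifying Conditions

**Condition 2.1 (Asymptotic regime).** *We have $m\to\infty$, $\gamma\le1-\tau$ and $\log n=m^{o(1)}$.*

Let $\xi$ be a deterministic real symmetric matrix indexed by $[n]\cup\mathcal A$, where $\mathcal A$ is a fixed finite set of extra labels. The letters $a,b,a',b'$ denote extra labels. Take $U=[n]$, and define functions on $U$ by $\xi_s(r)=\xi_{sr}$ and $\delta(r)=\xi_{rr}$. Set

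$$\Gamma_{st}=\langle\xi_s\xi_t\rangle,\qquad Q_{sts't'}=\langle\xi_s\xi_t\xi_{s'}\xi_{t'}\rangle .$$

Given $v\ge0$, define kernels on $U\times U$ by

$$K_0(s,t)=1,\quad K_1(s,t)=\xi_{st},\quad K_2(s,t)=\xi_{st}^2-v,\quad K_3(s,t)=\xi_{st}^3-3v\xi_{st}. \tag{3}$$

**Condition 2.2 (Quasirandom kernel).** *There are a constant $c_0>0$ and a number $v=v_0\ge0$, with $\rho:=(1-\gamma)v_0\le1-\tau$, such that:*

- **A.** *Over all indices, $\max|\xi_{st}|\le m^{o(1)}$ and $\max\Gamma_{ss}=O(1)$.*
- **B.** *$\|K_d\|_4\le m^{-c_0}$ for $d=1,2,3$.*
- **C.** *$\xi_{ab}=0$, $Q_{aaaa}=O(1)$, $\langle\delta\rangle\to0$ and $\langle\xi_a\xi_b\delta\rangle\to0$.*

### 2.2 Asymptotic Distributions under Unifying Conditions

Sample a uniform $m$-subset of $[n]$. Let $T$ be the diagonal matrix with entries $1-\gamma$ on the sample, $-\gamma$ on the rest of $[n]$, and $0$ on $\mathcal A$. Products involving $T$ and $\xi$ are ordinary matrix products.

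**Theorem 2.3 (Normality for quasirandom kernels).** *Assume Conditions 2.1 and 2.2.*

**Invertibility.** *W.h.p. there is a continuous path of diagonal matrices $T(t)$ from $0$ to $T$ along which $I-m^{-1/2}T(t)\xi$ is invertible. Their entries lie in $[-\gamma,1-\gamma]$ and vanish on $\mathcal A$.*

**Normality.** *The $\mathcal A\times\mathcal A$ block of $\xi(I-m^{-1/2}T\xi)^{-1}$ is $\simeq\mathcal N(0,V)$, where*

$$V_{ab,a'b'}=(1-\gamma)\Big[Q_{aba'b'}-\Gamma_{ab}\Gamma_{a'b'}+\frac{\rho}{1-\rho}\big(\Gamma_{aa'}\Gamma_{bb'}+\Gamma_{ab'}\Gamma_{ba'}\big)\Big]. \tag{4}$$

The proof is in Appendix B.1.

## 3 Statistical Inference for the Subsampled Randomized Hadamard Transform

Throughout this section, $S$ is given by (1) and Condition 2.1 holds.

**PCA.** Let $\Lambda_1\ge\Lambda_2\ge\cdots$ and $\hat\Lambda_1\ge\hat\Lambda_2\ge\cdots$ be the eigenvalues of $X^\top X$ and $\widetilde X^\top\widetilde X$. Fix an index $i$, and let $u$ be the $i$th left singular vector of $X$. The following quantities use only the sketch:

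$$\hat h=\sum_{k\ne i}\frac{\hat\Lambda_k}{\hat\Lambda_i-\hat\Lambda_k},\qquad \hat d=\sum_{k\ne i}\frac{\hat\Lambda_i\hat\Lambda_k}{(\hat\Lambda_i-\hat\Lambda_k)^2},\qquad \hat\nu^2=\frac{n-m}{(m+\hat h)(n+\hat h)},$$

$$\check\Lambda_i=\hat\Lambda_i\,\frac{1+\hat h/n}{1+\hat h/m},\qquad \hat\sigma^2=2\hat\nu^2(1+\hat\nu^2\hat d).$$

To state the assumption, define

$$h(\theta)=\sum_{k\ne i}\frac{\Lambda_k}{\theta-\Lambda_k},\qquad h_2(\theta)=\sum_{k\ne i}\frac{\Lambda_k^2}{(\theta-\Lambda_k)^2},\qquad \rho(\theta)=\frac{(n-m)(nh_2-h^2)}{m(n+h)^2}. \tag{5}$$

**Theorem 3.1 (Inference for eigenvalues).** *Suppose that $\Lambda_i>0$, that $|\Lambda_k-\Lambda_i|\ge\tau\Lambda_i$ for $k\ne i$, that $\sum_{k>i}\Lambda_k\le m\Lambda_i/\tau$, and that $\rho:=\rho(\Lambda_i)\le1-\tau$. Then*

$$\frac{\check\Lambda_i-\Lambda_i}{\hat\sigma\check\Lambda_i}\simeq\mathcal N\Big(0,\ 1-(1-\rho)\sum_{l=1}^nu_l^4\Big).$$

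*Hence $\check\Lambda_i(1\pm z_{1-\alpha/2}\hat\sigma)$ has asymptotic coverage at least $1-\alpha$, with equality if $\|u\|_\infty\to0$.*

Here $p$ may exceed $m$. The assumption on $\rho$ holds, for a suitable $\tau$, if $h_2(\Lambda_i)/m$ stays below one. This is the usual supercriticality condition for spiked covariance matrices.

**LS.** Let $X$ have full column rank and let $c\ne0$. Set $x=X(X^\top X)^{-1}c$, $f=X\beta$, and

$$\varphi=\frac{n(m-p)}{m(n-p)},\qquad \nu^2=\frac{n-m}{(m-p)(n-p)},\qquad \hat s^2=c^\top(\widetilde X^\top\widetilde X)^{-1}c. \tag{6}$$

The rescaled partial sketching estimator is $\check\beta=\varphi(\widetilde X^\top\widetilde X)^{-1}X^\top y$.

**Theorem 3.2 (Inference in least squares).** *If $p\le(1-\tau)m$, then $\widetilde X$ has full column rank w.h.p., and the following hold.*

**Sketch-and-solve.** *If $\varepsilon\ne0$, then*

$$\frac{c^\top(\hat\beta-\beta)}{\nu\,\hat s\,\|\tilde\varepsilon\|}\simeq\mathcal N\Big(0,\ 1-\frac{2\varphi\sum_lx_l^2\varepsilon_l^2}{\|x\|^2\|\varepsilon\|^2}\Big).$$

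**Partial sketching.** *If $f\ne0$, then*

$$\frac{c^\top(\check\beta-\beta)}{\nu\sqrt{\varphi\hat s^2\,y^\top X\check\beta+(c^\top\check\beta)^2}}\simeq\mathcal N\Big(0,\ 1-\frac{2\varphi\sum_lx_l^2f_l^2}{\|x\|^2\|f\|^2+(c^\top\beta)^2}\Big).$$

Both variances are at most one. If $\varepsilon=0$, then $\hat\beta=\beta$ whenever $\widetilde X$ has full rank. Theorem 1.1 follows.

**CLT.** Both theorems rest on the next result. Write $W=S^\top S$ and $E=W-I_n$.

**Theorem 3.3 (Normality of resolvent forms).** *Let $A$ be a deterministic symmetric $n\times n$ matrix with*

$$\operatorname{tr}A=0,\qquad \|A\|=O(1),\qquad \rho:=(1-\gamma)\|A\|_F^2/m\le1-\tau .$$

*W.h.p. there is a continuous path of symmetric matrices $0\preceq W_t\preceq\gamma^{-1}I$ from $I$ to $W$ along which $I-A(W_t-I)$ is invertible.*

*Let $F=E(I-AE)^{-1}$. For a fixed number of deterministic vectors $u_a$ of bounded norm, the matrix $\big(\sqrt{m/(1-\gamma)}\;u_a^\top Fu_b\big)_{a,b}$ is $\simeq\mathcal N(0,V)$, where*

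$$V_{ab,a'b'}=\frac{(u_a^\top u_{a'})(u_b^\top u_{b'})+(u_a^\top u_{b'})(u_b^\top u_{a'})}{1-\rho}-2\sum_{l=1}^nu_{al}u_{bl}u_{a'l}u_{b'l}. \tag{7}$$

For $A=0$ these are ordinary quadratic forms. A delocalized unit vector then has variance factor $2$. The factor $3$ in Wang, Zhang and Dobriban (2024) includes the randomness of the number of rows under Bernoulli sampling.

## 4 Statistical Inference for Iterative Sketching

Wang, Zhang and Dobriban (2024) note that their limit for the Newton sketch does not give a pivot, because it depends on the unknown starting error. For the least squares objective, the uniformity of Theorem 3.2 removes this obstacle.

Consider the iterative Hessian sketch of Pilanci and Wainwright (2016) with step size $\varphi$ and independent copies $S_t$ of (1):

$$r_t=X^\top(y-X\beta_t),\qquad M_t=\varphi(X^\top S_t^\top S_tX)^{-1},\qquad \beta_{t+1}=\beta_t+M_tr_t .$$

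Set $M_t=0$ if the inverse does not exist.

**Corollary 4.1.** *Assume Condition 2.1, full column rank and $p\le(1-\tau)m$. For any deterministic $\beta_0$, $c\neq0$ and $t=t_n$, the interval*

$$c^\top\beta_{t+1}\pm z_{1-\alpha/2}\,\nu\sqrt{(c^\top M_tc)(r_t^\top M_tr_t)+(c^\top M_tr_t)^2}$$

*covers $c^\top\beta$ with probability at least $1-\alpha-o(1)$.*

*Proof.* Given $\beta_t$, the vector $M_tr_t$ is the partial sketching estimator for the response $y-X\beta_t$, whose target is $\beta-\beta_t$. Theorem 3.2 applies uniformly over this response. If $\beta_t=\beta$, the interval is $\{c^\top\beta\}$. ∎

## 5 Summary and Discussion

One Hadamard transform with a random signed permutation supports inference at constant oversampling. For least squares this holds for every full-rank design, and for PCA it holds for separated supercritical leading eigenvalues.

The results are asymptotic, and we have not tracked rates. We do not treat eigenvectors, sparse sketches, or ratios $p/m$ tending to one. A joint version of Theorem 3.3 for several matrices $A$ would be the natural next step toward eigenvectors and toward solvers that reuse one sketch as a preconditioner.

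## References

Ahfock, D., Astle, W. and Richardson, S. (2021). Statistical properties of sketching algorithms. *Biometrika* 108.

Anderson, G. and Farrell, B. (2014). Asymptotically liberating sequences of random unitary matrices. *Adv. Math.* 255.

Bai, Z. and Ding, X. (2012). Estimation of spiked eigenvalues in spiked models. *Random Matrices Theory Appl.* 1.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Biane, P. (1998). Processes with free increments. *Math. Z.* 227.

Chung, F., Graham, R. and Wilson, R. (1989). Quasi-random graphs. *Combinatorica* 9.

Dobriban, E. and Liu, S. (2019). Asymptotics for sketching in least squares regression. *NeurIPS*.

Epperly, E. and Webber, R. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

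Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Lacotte, J., Liu, S., Dobriban, E. and Pilanci, M. (2020). Optimal iterative sketching methods with the subsampled randomized Hadamard transform. *NeurIPS*.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Niu, C., Garg, S., Dereziński, M. and Liao, Z. (2026). Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

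Pilanci, M. and Wainwright, M. (2016). Iterative Hessian sketch. *J. Mach. Learn. Res.* 17.

von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24.

Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. *Phys. Rev.* 156.

Tropp, J. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3.

Wang, L., Zhang, Z. and Dobriban, E. (2024). Inference in randomized least squares and PCA via normality of quadratic forms. arXiv:2404.00912.

Wormald, N. (1995). Differential equations for random processes and random graphs. *Ann. Appl. Probab.* 5.

Yang, F., Liu, S., Dobriban, E. and Woodruff, D. (2021). How to reduce dimension with PCA and random projections? *IEEE Trans. Inform. Theory* 67.

Yang, Y. (2026). Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946.

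Zhang, Z., Lee, S. and Dobriban, E. (2023). A framework for statistical inference via randomized algorithms. arXiv:2307.11255.

# Appendix

## A Technical Reminders

We use three standard results.

**Freedman's inequality** (Freedman, 1975). Let $M$ be a martingale started at zero, with increments bounded by $R$ and total conditional variance $V$. Then

$$\mathbb P\big(\max_j|M_j|\ge t,\ V\le V_0\big)\le2\exp\{-t^2/(2V_0+2Rt)\}.$$

**Martingale CLT** (Hall and Heyde, 1980, Chapter 3). Consider martingales in a fixed dimension, started at zero, whose increments are bounded by a deterministic $o(1)$. If their total conditional covariances converge in probability to a deterministic $V$, their terminal values converge weakly to $\mathcal N(0,V)$.

**Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $P$ of degree at most two in independent uniform signs satisfies $\|P\|_{L^q}\le(q-1)\|P\|_{L^2}$ for $q\ge2$.

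## B Proofs of Results

### B.1 Proof of Theorem 2.3

**The process.** Draw the sample one index at a time. Let $U_j$ be the set of indices not drawn after $j$ steps, let $\mathbb E_j$ denote conditional expectation, and put $T_j=\mathbb E_jT$. The next index $r$ is uniform on $U_j$, and

$$T_{j+1}-T_j=\Delta_j\,G^r,\qquad G^r=\operatorname{diag}\big(e_r-\mathbf 1_{U_j}/|U_j|\big),\qquad \Delta_j=\frac{n-m}{n-j-1}\le1 .$$

Define

$$x_j=\Delta_j^2/m,\qquad t_j=\sum_{l<j}x_l,\qquad g_j=\frac1{1-v_0t_j},\qquad v_j=v_0g_j .$$

Since $t_m=1-\gamma+O(1/m)$ and $\rho\le1-\tau$, both $g_j$ and $v_j$ are bounded. Moreover,

$$g_{j+1}-g_j=x_jv_jg_j+O(m^{-2}),\qquad v_{j+1}-v_j=x_jv_j^2+O(m^{-2}). \tag{8}$$

Write $\xi^{(0)}$ for the given matrix, and let $\xi^{(j)}=\xi^{(0)}(I-m^{-1/2}T_j\xi^{(0)})^{-1}$. This matrix is symmetric. At step $j$, the symbols $\langle\cdot\rangle,\delta,\Gamma,Q,K_d$ refer to $(\xi^{(j)},U_j,v_j)$, and we usually omit $j$. Rows $\xi_s$ remain defined for all $s\in[n]\cup\mathcal A$.

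We may assume $c_0\le1/10$. Set $\eta=m^{-c_0/2}$ and $L=m^\epsilon$, where $\epsilon>0$ is sufficiently small in terms of $c_0$. Every exponent $C$ in $L^C$ below is absolute, so we can arrange that $L^C\le\eta^{-1/4}$ throughout. Fix a constant $C_0\ge g_m\max_s\Gamma_{ss}^{(0)}+1$.

Let $J$ be the first $j\le m$ at which one of the bounds

$$\max_{s,t}|\xi_{st}|\le L,\qquad \max_s\Gamma_{ss}\le C_0,\qquad \max_{1\le d\le3}\|K_d\|_4\le\eta \tag{9}$$

fails, with $J=\infty$ if none does. All processes are stopped at $J$. We call a quantity *small* if it is $O(L^C\eta)$, and write $\approx$ for equality up to a small term.

**One step.** Let $j<J\wedge m$. For $0\le t\le1$,

$$I-m^{-1/2}(T_j+t\Delta_jG^r)\xi^{(0)}=(I-t\sqrt{x}\,G^r\xi)(I-m^{-1/2}T_j\xi^{(0)}).$$

The first factor is invertible, because $\|G^r\xi\|_{\ell^1\to\ell^1}\le2L$. By induction, the piecewise linear path through the $T_j$ has the required invertibility up to step $J\wedge m$.

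The Neumann series gives, entrywise,

$$\xi^{(j+1)}-\xi=\sqrt x\,\xi G^r\xi+x\,\xi G^r\xi G^r\xi+O(L^4m^{-3/2}).$$

Set $Z^r=\xi G^r\xi$ and $Y=\mathbb E_j[\xi G^r\xi G^r\xi]$. Explicitly,

$$Z^r_{st}=\xi_{sr}\xi_{rt}-\Gamma_{st},\qquad Y_{st}=\langle\xi_s\xi_t\delta\rangle-\langle\xi_s\,K_1\xi_t\rangle. \tag{10}$$

In particular, $\mathbb E_jZ^r=0$.

Let $f$ be the average, over at most four free indices in $U$, of a fixed polynomial in $v$ and the entries of $\xi$. Other indices may be held fixed. Let $\partial f[\cdot]$ be its derivative with respect to $\xi$. Then

$$f_{j+1}-f_j=\sqrt x\,\partial f[Z^r]+O(L^C/m), \tag{11}$$

$$\mathbb E_j(f_{j+1}-f_j)=x\,\mathcal Df+O(L^Cm^{-3/2}),\qquad \mathcal Df=\partial f[Y]+\tfrac12\mathbb E_j\partial^2f[Z^r,Z^r]+v^2\partial_vf. \tag{12}$$

With $U$ held fixed, these are Taylor expansions. It remains to account for removing $r$ from $U$, where $|U|\ge\tau n$. At fixed $(\xi,v)$, the removal changes $f$ by $O(L^C/n)$. The mean change is $O(L^C/n^2)$. Indeed, the mean weight of a tuple of distinct indices changes by a factor $1+O(n^{-2})$. The other tuples form a fraction $O(1/n)$, and their mean weights change by a factor $1+O(1/n)$. Finally, the interaction between the removal and the change of $(\xi,v)$ is $O(L^Cm^{-1/2}/n)$. This proves (11) and (12).

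**Step 1: quasirandomness persists.** Write $k_d=\|K_d\|_4$. On $U\times U$,

$$Z^r=\xi_r\otimes\xi_r-K_1^2,\qquad Y=K_1\delta K_1-K_1^3,\qquad \|Y\|_2\le2Lk_1^2,$$

where $\delta$ acts by multiplication.

First take $f=k_1^4=\operatorname{tr}K_1^4$. By (9), in the order of operators,

$$\mathbb E_j(Z^r)^2\preceq\mathbb E_j[\Gamma_{rr}\,\xi_r\otimes\xi_r]\preceq C_0K_1^2 .$$

Also, $\frac12\partial^2f[Z,Z]\le6\operatorname{tr}(K_1^2Z^2)$ and $|\partial f[Y]|\le8Lk_1^5$. Hence $\mathcal D(k_1^4)\le Ck_1^4$.

Now take $d\in\{2,3\}$. The polynomials in (3) satisfy $\partial_\xi K_d=dK_{d-1}$ and $\partial_vK_d=-\binom d2K_{d-2}$. The chain rule and Hölder's inequality for Schatten norms give

$$\mathcal D(k_d^4)\le4k_d^3\Big\|dK_{d-1}\odot Y+\tbinom d2K_{d-2}\odot N\Big\|_4+6d^2k_d^2\,\mathbb E_j\|K_{d-1}\odot Z^r\|_4^2,$$

where $N=\mathbb E_j[Z^r\odot Z^r]-v^2K_0$. Since $K_1\odot K_1=vK_0+K_2$ and $K_0$ is a rank-one projection,

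$$N=v(K_0K_2+K_2K_0)+K_2^2-K_1^2\odot K_1^2,\qquad \|N\|_2\le Ck_2+L^2k_1^2 .$$

Entrywise multiplication by $\xi_r\otimes\xi_r$ amounts to multiplying on both sides by the function $\xi_r$. Therefore

$$\|K_{d-1}\odot Z^r\|_4\le L^2k_{d-1}+CL^2k_1^2 .$$

For the other entrywise products, use $\|K\odot K'\|_4\le\max|K|\cdot\|K'\|_2$. As $L^Ck_1\le1$, Young's inequality yields

$$\mathcal D(k_2^4)\le C(k_2^4+L^8k_1^4),\qquad \mathcal D(k_3^4)\le C(k_3^4+L^8k_2^4+L^8k_1^4).$$

Thus $\Phi=k_1^4+L^{-8}k_2^4+L^{-16}k_3^4+m^{-4c_0}$ satisfies $\mathbb E_j\Phi_{j+1}\le(1+C/m)\Phi_j$. The last term of $\Phi$ absorbs the error in (12). Since $\Phi_0\le4m^{-4c_0}$, the maximal inequality for nonnegative supermartingales gives $\max_{j\le J\wedge m}\Phi_j\le m^{-3c_0}$ w.h.p. On this event $k_d\le L^4m^{-3c_0/4}\le\eta$, including at step $J\wedge m$.

**Step 2: moments of the rows.** Fix $d\in\{2,4\}$ indices, and let $y_1,\dots,y_d$ be the corresponding rows of $\xi$. Put $f=\langle y_1\cdots y_d\rangle$. Write $y_{-i}$ and $y_{-il}$ for the product with the indicated factors omitted. By (10),

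$$\partial f[Z^r]=\sum_i\big\{y_i(r)(K_1y_{-i})(r)-\langle y_iK_1y_{-i}\rangle\big\},\qquad \partial f[Y]=\sum_i\big\langle y_{-i}\,\{K_1(\delta y_i)-K_1^2y_i\}\big\rangle .$$

Because $\|K_1\|_{\rm op}\le\eta$, the first expression is small in $L^2(U)$ and the second is small. The second-order term is

$$\sum_{i<l}\Big\langle y_{-il}\big\{(vK_0+K_2)(y_iy_l)-(K_1y_i)(K_1y_l)\big\}\Big\rangle\approx v\sum_{i<l}\langle y_iy_l\rangle\langle y_{-il}\rangle. \tag{13}$$

By (11), the martingale part of $f$ has increments $O(L^Cm^{-1/2})$ and total conditional variance $O(L^C\eta^2)$. By Freedman's inequality, it stays below $\eta^{1/2}$ in absolute value, except with probability $\exp(-m^{c_1})$ for some $c_1>0$. Since $\log n=m^{o(1)}$, this holds w.h.p. for all choices of rows at once.

Let $P_{sts't'}=\Gamma_{st}\Gamma_{s't'}+\Gamma_{ss'}\Gamma_{tt'}+\Gamma_{st'}\Gamma_{ts'}$. Uniformly over the indices and over $j\le J\wedge m$, we have shown that

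$$\Gamma^{(j)}=\Gamma^{(0)}+\sum_{l<j}x_lv_l\Gamma^{(l)}+o(1),\qquad Q^{(j)}=Q^{(0)}+2\sum_{l<j}x_lv_lP^{(l)}+o(1).$$

By (8) and the discrete Gronwall inequality,

$$\Gamma^{(j)}=g_j\Gamma^{(0)}+o(1),\qquad Q^{(j)}=Q^{(0)}+(g_j^2-1)P^{(0)}+o(1). \tag{14}$$

In particular, the second bound in (9) holds at step $J\wedge m$, and $\max|Q^{(j)}|\le m^{o(1)}$.

**Step 3: the entries.** On the event (14), the martingale part of $\xi_{st}$ has total conditional variance at most

$$\sum_jx_jQ^{(j)}_{sstt}+o(1)\le m^{o(1)} .$$

Freedman's inequality bounds all these martingales by $L^{1/2}$ w.h.p. By (10) and Cauchy–Schwarz, $|Y_{st}|\le C_0\max|\delta|+C_0\eta$. Hence, for $j\le J\wedge m$,

$$\max_{s,t}|\xi^{(j)}_{st}|\le2L^{1/2}+\frac{C_0}m\sum_{l<j}\max_{s,t}|\xi^{(l)}_{st}| .$$

Gronwall's inequality gives the bound $2e^{C_0}L^{1/2}<L$. Thus w.h.p. all bounds in (9) hold at step $J\wedge m$, which forces $J=\infty$. This proves the invertibility claim.

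**Step 4: the bias.** For $w\in U$, (10) gives

$$Z^r_{ww}=K_2(r,w)-(K_21)(w),\qquad Y_{ww}=v\langle\delta\rangle+(K_2\delta)(w)+O(\eta).$$

Take $f=\langle\delta\rangle$. Then $\partial f[Z^r]$ is small in $L^2(U)$, and $\mathcal Df\approx vf$.

Next take $f=\langle\xi_a\xi_b\delta\rangle$. First derivatives falling on $\xi_a$ or $\xi_b$ are small, as in Step 2. The derivative falling on $\delta$ is small in $L^2(U)$ in direction $Z^r$, and is $\approx v\Gamma_{ab}\langle\delta\rangle$ in direction $Y$. As in (13), the second-order term for the pair $(\xi_a,\xi_b)$ is also $\approx v\Gamma_{ab}\langle\delta\rangle$. For the pair $(\xi_a,\delta)$, we have

$$\mathbb E_j[Z^r_{aw}Z^r_{ww}]=\big((K_3+3vK_1)\xi_a\big)(w)-(K_1\xi_a)(w)\,\Gamma_{ww}.$$

This is small in $L^2(U)$ by the bounds on $K_1$ and $K_3$. The pair $(\xi_b,\delta)$ is identical. Consequently $\mathcal Df\approx2v\Gamma_{ab}\langle\delta\rangle$.

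Both martingale parts are uniformly $o_P(1)$, as in Step 2. By Condition 2.2 C and Gronwall's inequality, $\langle\delta\rangle$ and then $\langle\xi_a\xi_b\delta\rangle$ are $o_P(1)$ uniformly in $j$. By (10), the same is true of $Y_{ab}$.

**Step 5: normality.** It follows that $\xi^{(m)}_{ab}$ equals the terminal value of its martingale part plus $o_P(1)$. The increments are uniformly $o(1)$. By (10) and (14), the total conditional covariance equals, up to $o_P(1)$,

$$\sum_jx_j\big(Q^{(j)}_{aba'b'}-\Gamma^{(j)}_{ab}\Gamma^{(j)}_{a'b'}\big)=\sum_jx_j\Big[Q^{(0)}_{aba'b'}-P^{(0)}_{aba'b'}+g_j^2\big(\Gamma^{(0)}_{aa'}\Gamma^{(0)}_{bb'}+\Gamma^{(0)}_{ab'}\Gamma^{(0)}_{ba'}\big)\Big]+o_P(1).$$

Now $\sum_jx_j=1-\gamma+o(1)$, and

$$\sum_jx_jg_j^2=\int_0^{1-\gamma}\frac{dt}{(1-v_0t)^2}+o(1)=\frac{1-\gamma}{1-\rho}+o(1).$$

This gives (4), and the martingale CLT completes the proof. ∎

### B.2 Proof of Theorem 3.3

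Let $\sigma_s$ be $\sqrt n$ times row $s$ of $H\Pi D$. Identify $[n]$ with a binary vector space, with characters $\chi_s$. Then $\sigma_s(i)=D_i\chi_s(\pi(i))$ for a uniform permutation $\pi$. We also have

$$\frac1n\sum_s\sigma_s\sigma_s^\top=I,\qquad E=\frac1m\sum_sT_{ss}\sigma_s\sigma_s^\top .$$

Put $\bar A=A/\sqrt m$ and $v_0=\|\bar A\|_F^2$. Thus $v_0=O(1)$ and $\|\bar A\|=O(m^{-1/2})$. Define

$$\xi_{st}=\sigma_s^\top\bar A\sigma_t,\qquad \xi_{sa}=\sigma_s^\top u_a,\qquad \xi_{ab}=0 .$$

Sylvester's identity gives $\det(I-m^{-1/2}T\xi)=\det(I-AE)$. By block inversion, the $(a,b)$ entry of $\xi(I-m^{-1/2}T\xi)^{-1}$ is $\sqrt m\,u_a^\top Fu_b$. A path $T(t)$ as in Theorem 2.3 gives the required path $W_t=m^{-1}\sum_s(T_{ss}(t)+\gamma)\sigma_s\sigma_s^\top$.

We verify Condition 2.2 in probability over $(\Pi,D)$.

**Part A.** For $s,t\in[n]$,

$$\xi_{st}=\sum_i\bar A_{ii}\chi_{s+t}(\pi(i))+\sum_{i\ne l}\bar A_{il}\sigma_s(i)\sigma_t(l). \tag{15}$$

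The first sum vanishes if $s=t$. Otherwise its signs are uniformly distributed among balanced sign vectors. They can be generated by choosing a uniform perfect matching and giving each pair opposite random signs. Given the matching, the sum is linear in independent signs, with variance at most $2v_0$.

Given $\pi$, the second sum is a centered quadratic polynomial in $D$, with variance at most $2v_0$. Hypercontractivity therefore gives $\|\xi_{st}\|_{L^q}\le Cq$, and likewise for $\xi_{sa}$. Taking $q=\log n$ shows that $\max|\xi_{st}|=O(\log n)$ w.h.p.

Next, $\Gamma_{ab}=u_a^\top u_b$. For $s\in[n]$, the variable $\Gamma_{ss}=\sigma_s^\top\bar A^2\sigma_s$ has mean $v_0$ and variance at most $2\|\bar A^2\|_F^2=O(1/m)$. The same argument gives $\max_{s\in[n]}|\Gamma_{ss}-v_0|=O(m^{-1/2}\log n)$ w.h.p.

**Part B.** Let $H_d$ be the scalar polynomial defining $K_d$. For independent uniform $s_1,\dots,s_4$, with $s_5=s_1$,

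$$\mathbb E\|K_d\|_4^4=\mathbb E\prod_{l=1}^4H_d(\xi_{s_ls_{l+1}}).$$

Linearly dependent quadruples contribute $O(1/n)$, by the moment bound above. For any other quadruple, the labels $(\chi_{s_l}(\pi(i)))_{l\le4}\in\{\pm1\}^4$ form a uniform labeling of $[n]$ that uses each label $n/16$ times.

Couple this labeling with i.i.d. uniform labels as follows. Start from the i.i.d. labels, choose the excess members of each overfull class uniformly, and reassign them uniformly to the vacancies. The coupling is exchangeable in $i$, and each label changes with probability $O(n^{-1/2})$.

Averaging over $D$, the second sum in (15) changes by $O(n^{-1/2})$ in mean square. The first sum changes by $\sum_i\bar A_{ii}e_i$, where the $e_i$ are exchangeable and $\mathbb Ee_1^2=O(n^{-1/2})$. As $\operatorname{tr}\bar A=0$, its mean square is

$$(\mathbb Ee_1^2-\mathbb Ee_1e_2)\sum_i\bar A_{ii}^2=O(n^{-1/2}).$$

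All fixed moments are bounded under both labelings. At a cost $O(n^{-1/4})$, we may therefore replace the four vectors by independent uniform sign vectors $\zeta_1,\dots,\zeta_4$.

Put $w=\bar A\zeta_1$ and $w'=\bar A\zeta_3$. Conditioning on these vectors turns the resulting expectation into $\mathbb E\Xi^2$, where

$$\Xi=\mathbb E\big[H_d(w^\top\zeta_2)H_d(w'^\top\zeta_2)\mid w,w'\big].$$

By the moment–cumulant formula, replacing $\zeta_2$ by a standard Gaussian vector changes $\Xi$ by at most

$$C(1+\|w\|^2+\|w'\|^2)\sum_i(w_i^4+w_i'^4).$$

This is $O(1/m)$ in $L^2$, by hypercontractivity and $\sum_i(\bar A^2)_{ii}^2=O(1/m)$.

The Gaussian expectation is a polynomial in $(\|w\|^2,\|w'\|^2,w^\top w')$ with bounded coefficients. It vanishes at $(v_0,v_0,0)$. In every fixed $L^q$, the arguments are within $O(\|\bar A^2\|_F)=O(m^{-1/2})$ of that point. Hence $\mathbb E\Xi^2=O(1/m)$, and $\mathbb E\|K_d\|_4^4=O(m^{-1/4})$. By Markov's inequality, part B holds w.h.p. with $c_0=1/20$.

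**Part C.** We have $\langle\delta\rangle=\operatorname{tr}\bar A=0$. Orthogonality of characters gives

$$\frac1n\sum_s\prod_{l=1}^4\sigma_s(i_l)=D_{i_1}D_{i_2}D_{i_3}D_{i_4}\,\mathbf 1\{\pi(i_1)+\dots+\pi(i_4)=0\}.$$

The indicator equals one if the indices are paired. If they are distinct, it equals one with probability $1/(n-3)$. In all other cases it vanishes. Thus, for symmetric matrices $M$ and $M'$,

$$\frac1n\sum_s(\sigma_s^\top M\sigma_s)(\sigma_s^\top M'\sigma_s)=\operatorname{tr}M\operatorname{tr}M'+2\operatorname{tr}(MM')-2\sum_iM_{ii}M'_{ii}+\mathcal R,$$

where $\mathcal R$ collects the distinct quadruples. Orthogonality of the sign products and Cauchy–Schwarz give $\mathbb E\mathcal R^2\le24\|M\|_F^2\|M'\|_F^2/(n-3)$.

Take $M=(u_au_b^\top+u_bu_a^\top)/2$. With $M'=\bar A$, we obtain $\langle\xi_a\xi_b\delta\rangle=O_P(m^{-1/2})$. With $M'$ the symmetrization of $u_{a'}u_{b'}^\top$, we obtain

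$$Q_{aba'b'}=\Gamma_{ab}\Gamma_{a'b'}+\Gamma_{aa'}\Gamma_{bb'}+\Gamma_{ab'}\Gamma_{ba'}-2\sum_lu_{al}u_{bl}u_{a'l}u_{b'l}+O_P(n^{-1/2}).$$

Condition 2.2 therefore holds, with deterministic rates, on events of probability tending to one. Apply Theorem 2.3 conditionally on $(\Pi,D)$. Substituting the last display in (4) gives (7). ∎

### B.3 Proof of Theorem 3.2

**Partialling out a subspace.** Let $\mathcal V$ be a subspace of dimension $q\le(1-\tau)m$, with orthogonal projection $P$. Let $\varphi_q$ and $\nu_q$ be given by (6) with $q$ in place of $p$. Set

$$\omega=\frac n{n-q},\qquad A=\omega(I-P)-I .$$

Then $\operatorname{tr}A=0$, $\|A\|=O(1)$ and $\|A\|_F^2=qn/(n-q)$. Hence $\rho=1-\varphi_q\le q/m$, and Theorem 3.3 applies.

Work on the event that $I-AE$ is invertible. If $w\in\mathcal V$ and $Sw=0$, then $Ew=Aw=-w$, so $(I-AE)w=0$. Thus $S$ is injective on $\mathcal V$.

For $u\perp\mathcal V$, put $w=(I-AE)^{-1}u$. Then

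$$Ww=u+\omega(I-P)Ew. \tag{16}$$

It follows that $PWw=0$, which means $Sw\perp S\mathcal V$. Rearranging (16) now gives $(1-\omega)Ww+\omega w=u+\omega Pw$. Multiply by $S$ and use $SW=S/\gamma$ to get

$$\varphi_qSw=Su+\omega SPw .$$

So $\varphi_qSw$ is the residual of $Su$ after projection onto $S\mathcal V$.

Take one or two orthonormal vectors $u_a\perp\mathcal V$, and let $\Psi$ be the Gram matrix of their sketched residuals. By (16),

$$\Psi_{ab}=\varphi_q(\mathbf 1_{a=b}+\omega\,u_a^\top Fu_b).$$

Since $\omega^2(1-\gamma)/(m\varphi_q)=\nu_q^2$, Theorem 3.3 shows that $\nu_q^{-1}(\Psi/\varphi_q-I)$ is asymptotically centered normal with covariance

$$\mathbf 1_{a=a'}\mathbf 1_{b=b'}+\mathbf 1_{a=b'}\mathbf 1_{b=a'}-2\varphi_q\sum_lu_{al}u_{bl}u_{a'l}u_{b'l}. \tag{17}$$

Below we have $p-2\le q\le p-1$. Then $\varphi_q/\varphi$ and $\nu_q/\nu$ are $1+O(1/m)$, and $\nu$ has order $m^{-1/2}$.

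**Sketch-and-solve.** Take $u_1=x/\|x\|$, $u_2=\varepsilon/\|\varepsilon\|$ and $\mathcal V=\operatorname{col}(X)\cap u_1^\perp$. Since $\Psi_{11}>0$ w.h.p., $\widetilde X$ has full rank; this conclusion does not use $u_2$. Partitioned regression gives

$$c^\top(\hat\beta-\beta)=\|x\|\|\varepsilon\|\frac{\Psi_{12}}{\Psi_{11}},\qquad \hat s^2=\frac{\|x\|^2}{\Psi_{11}},\qquad \|\tilde\varepsilon\|^2=\|\varepsilon\|^2\Big(\Psi_{22}-\frac{\Psi_{12}^2}{\Psi_{11}}\Big).$$

The statistic equals $\nu^{-1}\Psi_{12}/\sqrt{\det\Psi}$, and (17) gives its limit.

**Partial sketching.** Let the $u_a$ be an orthonormal basis of $\operatorname{span}(x,f)$, and let $\mathcal V$ be the orthogonal complement of this span in $\operatorname{col}(X)$. Write $\bar x$ and $\bar f$ for the coordinates of $x$ and $f$ in this basis. Block inversion gives

$$c^\top\check\beta=\varphi\,\bar x^\top\Psi^{-1}\bar f,\qquad \hat s^2=\bar x^\top\Psi^{-1}\bar x,\qquad y^\top X\check\beta=\varphi\,\bar f^\top\Psi^{-1}\bar f,$$

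while $c^\top\beta=\bar x^\top\bar f$. We have $\varphi\Psi^{-1}=I-(\Psi/\varphi_q-I)+O_P(1/m)$. The expression under the square root is therefore $(1+o_P(1))(\|x\|^2\|f\|^2+(c^\top\beta)^2)$. Applying (17) to the numerator finishes the proof. ∎

### B.4 Proof of Theorem 3.1

Normalize so that $\Lambda_i=1$, and set $B=XX^\top-uu^\top$. With $h=h(\theta)$, define for this proof

$$\omega=\frac1{1+h/n},\qquad \varphi=\frac{1+h/m}{1+h/n},\qquad \psi(\theta)=\theta\varphi,\qquad \Omega=\omega(I-B/\theta)^{-1},\qquad A=\Omega-I .$$

Then $\operatorname{tr}A=0$ and $\|A\|_F^2=\omega^2(h_2-h^2/n)$. So the parameter $\rho$ of Theorem 3.3 equals $\rho(\theta)$ from (5). Using $\theta h'=-(h+h_2)$, we also find

$$\psi'(\theta)=\frac{n\{mn+2mh+h^2-(n-m)h_2\}}{m(n+h)^2}=1-\rho(\theta).$$

Near $\theta=1$, the gap and trace assumptions give $-C\le h\le Cm$. They also show that $h$, $h_2$ and their first two derivatives are $O(m)$. Hence there is a constant $\kappa>0$ such that, for $|\theta-1|\le\kappa$:

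- $\omega$ and $\varphi$ are bounded away from zero and infinity;
- $\|A\|=O(1)$ and $\rho(\theta)\le1-\tau/2$;
- $\psi$ has bounded first and second derivatives.

In Steps 1 and 2, $\theta$ is any deterministic sequence in this interval, and $z=\psi(\theta)$.

**Step 1: a gap and a resolvent identity.** Take the path $W_t$ from Theorem 3.3, and set

$$N_t=I+(h/n)W_t\succ0,\qquad \overline W_t=(1+h/m)W_tN_t^{-1}\succeq0 .$$

The path $\overline W_t$ starts at $\varphi I$. It ends at $W$, because $W$ has eigenvalues $0$ and $n/m$. Direct multiplication gives

$$\Omega^{-1}\{I-A(W_t-I)\}=(I-B\overline W_t/z)N_t. \tag{18}$$

Thus, w.h.p., $z$ is never an eigenvalue of $B^{1/2}\overline W_tB^{1/2}$ along the path. At the start, exactly $i-1$ eigenvalues exceed $z$. By continuity, the same holds for $\widetilde B=SBS^\top$.

Apply this at $\theta=1\pm\kappa$. W.h.p., $\widetilde B$ has no eigenvalue in $\mathcal I=[\psi(1-\kappa),\psi(1+\kappa)]$ and has $i-1$ eigenvalues above $\mathcal I$.

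At the end of the path, $WN_t=(1+h/m)W$. Also $W(I-AE)^{-1}=I+\Omega F$. Inverting (18) and multiplying by $W$ therefore yields

$$S^\top(I-\widetilde B/z)^{-1}S=(1+h/m)(\Omega+\Omega F\Omega). \tag{19}$$

**Step 2: the trace.** We claim that $n^{-1}\operatorname{tr}(\Omega F\Omega)=o_P(m^{-1/2})$. We use the two-copy argument of Hoeffding (1952), setting $F=0$ when it is undefined.

Let $\zeta,\zeta'$ be independent uniform sign vectors, independent of $S$. Put $w=\Omega\zeta/\sqrt n$ and $w'=\Omega\zeta'/\sqrt n$. Their norms are bounded, and their squared norms equal $\operatorname{tr}\Omega^2/n+o_P(1)$. Their inner product and their largest entries are $o_P(1)$.

Pass to a subsequence on which $\gamma$, $\rho(\theta)$ and $\operatorname{tr}\Omega^2/n$ converge. By Theorem 3.3, the variables $\sqrt m\,w^\top Fw$ and $\sqrt m\,w'^\top Fw'$ converge jointly to two independent copies of a centered normal variable. Call its characteristic function $\phi$.

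Given $S$, the two variables are i.i.d., with characteristic function $\phi_S$. Hence $\mathbb E\phi_S\to\phi$ and $\mathbb E|\phi_S|^2\to|\phi|^2$ pointwise. The conditional law thus converges weakly, in probability, to that normal law.

Conditionally on $S$, the variable is a quadratic polynomial in signs. Hypercontractivity and the Paley–Zygmund inequality show that a tight family of such polynomials has bounded second moments. So the conditional mean, which is $\sqrt m\operatorname{tr}(\Omega F\Omega)/n$, tends to zero in probability. This proves the claim.

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\widetilde B$, and set $\tilde h(z)=\sum_k\mu_k/(z-\mu_k)$. Take traces in (19), using $SS^\top=(n/m)I$ and $\operatorname{tr}\Omega=n$. We obtain

$$G(\theta):=\frac{\tilde h(\psi(\theta))-h(\theta)}m=o_P(m^{-1/2}). \tag{20}$$

**Step 3: the sketched eigenvalue.** We have $\widetilde X\widetilde X^\top=\widetilde B+(Su)(Su)^\top$. For $z=\psi(\theta)\in\mathcal I$, the inertia formula for Schur complements shows that $\hat\Lambda_i>z$ exactly when

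$$u^\top S^\top(zI-\widetilde B)^{-1}Su>1 .$$

Since $\Omega u=\omega u$, (19) turns this inequality into $\omega\,u^\top Fu>\theta-1$.

Apply Theorem 3.3 with $\theta=1+t/\sqrt m$, for each fixed $t\ne0$. It follows that $\hat\theta=\psi^{-1}(\hat\Lambda_i)$ is defined w.h.p., and that

$$\sqrt m(\hat\theta-1)\simeq\mathcal N\Big(0,\ 2\omega^2(1-\gamma)\Big[\frac1{1-\rho}-\sum_lu_l^4\Big]\Big), \tag{21}$$

with $\omega$ and $\rho$ evaluated at $\theta=1$.

**Step 4: the estimated centering and variance.** By the gap from Step 1, w.h.p. $G$ has bounded first and second derivatives on $|\theta-1|\le\kappa/2$. Apply (20) on a finite grid of points $1+t/\sqrt m$, use the tightness in (21), and then refine the grid. This gives $G(\hat\theta)=o_P(m^{-1/2})$. A difference quotient at the points $1$ and $1+m^{-1/4}$ gives $G'(\hat\theta)=o_P(1)$.

Interlacing gives $\hat\Lambda_k\ge\mu_k\ge\hat\Lambda_{k+1}$. At $z=\hat\Lambda_i$, the functions $\mu/(z-\mu)$ and $z\mu/(z-\mu)^2$ are bounded for $\mu\ge0$ outside $\mathcal I$, and increasing below $\mathcal I$. The sums over eigenvalues below $\mathcal I$ therefore differ by a bounded telescoping amount, and only $i-1$ terms lie above $\mathcal I$. Hence

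$$\hat h=\tilde h(\hat\Lambda_i)+O_P(1),\qquad \hat d=-\hat\Lambda_i\tilde h'(\hat\Lambda_i)+O_P(1).$$

Combining these estimates,

$$\hat h=h(\hat\theta)+o_P(\sqrt m),\qquad \hat d=-\frac{\psi h'}{\psi'}(\hat\theta)+o_P(m).$$

The first gives $\check\Lambda_i=\hat\theta+o_P(m^{-1/2})$.

For the variance, logarithmic differentiation of $\psi$ gives

$$\frac{\psi'}\psi=\frac1\theta+\frac{(n-m)h'}{(m+h)(n+h)} .$$

Multiplying by $\psi/\psi'$ shows that $1+\hat\nu^2\hat d=\varphi/(1-\rho)+o_P(1)$. Since $\hat\nu^2\varphi=(1+o_P(1))\,\omega^2(1-\gamma)/m$, we conclude that

$$m\hat\sigma^2=\frac{2\omega^2(1-\gamma)}{1-\rho}+o_P(1).$$

The theorem follows from (21) and Slutsky's lemma. ∎
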